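# The last iterate of stochastic linearized generalized ADMM: a curse of dimensionality and the role of the acceleration factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averaged iterates of the stochastic linearized generalized alternating direction method of multipliers (SLG-ADMM) converge at the rate $\mathcal O(N^{-1/2})$ for every acceleration factor $\alpha\in(0,2)$. We show that the last iterate behaves very differently. We consider convex problems with Lipschitz objectives, a smooth first block observed with bounded variance, and a second constraint matrix of full column rank. The parameters are constant during a run of $N$ iterations. For a fixed $\alpha$, a fixed penalty and the usual step size of order $N^{-1/2}$, the worst-case last-iterate error with $n\ge2$ linear constraints lies between the orders $N^{-2/n}$ and $N^{-1/(4n+12)}$. Thus accuracy $\varepsilon$ costs $\varepsilon^{-\Theta(n)}$ iterations, and if $n$ may grow with $N$, the worst-case error does not tend to zero. The lower bounds use instances depending on $N$ and hold for every step size $1/\tau$ and penalty $\beta\ge\tau/N$. Under-relaxation removes the dependence on $n$. With the usual step size, a fixed penalty and no proximal term in the second subproblem, the worst-case error over all dimensions is $\sqrt\alpha\,N^{o(1)}$ for $N^{-1/2}\le\alpha\le1$. The upper bounds also hold with high probability under light-tailed noise.

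**Keywords:** Alternating direction method of multipliers; stochastic approximation; last iterate; relaxation; lower bound; high probability bound

## 1. Introduction

Consider the convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}$$

with $A\in\mathbb R^{n\times n_1}$, $B\in\mathbb R^{n\times n_2}$, closed convex sets $\mathcal X,\mathcal Y$ and optimal value $\theta^*$. The smooth function $\theta_1$ is accessed through an oracle that returns an unbiased estimate $G(x,\xi)$ of $\nabla\theta_1(x)$. We measure the quality of a point by

$$\mathcal E(x,y)=|\theta_1(x)+\theta_2(y)-\theta^*|+\|Ax+By-b\|.$$

Stochastic versions of ADMM for (1) were developed by Ouyang *et al.* (2013), Suzuki (2013) and Gao *et al.* (2018). Hu *et al.* (2024) added the acceleration factor $\alpha$ of Eckstein and Bertsekas (1992) and proved expected and high probability bounds for the resulting SLG-ADMM. These guarantees concern averages of the iterates, and a fixed $\alpha$ affects only their constants. In practice one often wants the last iterate, because averaging destroys the sparsity or low rank produced by the $y$-subproblem.

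Known results suggest that this choice should cost little. Deterministic ADMM has dimension-free last-iterate rates of order $N^{-1/2}$ (He and Yuan, 2015; Davis and Yin, 2016). The stochastic subgradient method loses at most a logarithm (Shamir and Zhang, 2013), and the dimension affects only that logarithm (Beretta *et al.*, 2026). Polynomial rates are known for the residual of stochastic fixed-point iterations (Bravo and Cominetti, 2024; Cortild *et al.*, 2026; Tamizholi *et al.*, 2026). Objective or gap bounds are available for primal-dual methods modified by momentum, variance reduction or regularization (Fang *et al.*, 2017; Boob and Khalafi, 2024; Deng *et al.*, 2026; Zheng *et al.*, 2026). To our knowledge, the last-iterate objective error of unmodified stochastic ADMM on general convex problems has not been determined.

We study it for constant parameters, under the Lipschitz, smoothness, rank and variance conditions of Section 2. With a fixed penalty $\beta$ and the proximal weight $\tau=\sqrt N+M$ of Hu *et al.* (2024), we prove the following.

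1. For fixed $\alpha\in(0,2)$ and $n\ge2$, the worst-case value of $\mathbb E[\mathcal E(x^N,y^N)]$ lies between the orders $N^{-2/n}$ and $N^{-1/(4n+12)}$. With at most $\sqrt N$ constraints it is bounded away from zero. These lower bounds persist for every $\tau>0$ and $\beta\ge\tau/N$.
2. If the $y$-subproblem has no proximal term and $N^{-1/2}\le\alpha\le1$, the worst-case error over all dimensions is $\sqrt\alpha\,N^{o(1)}$. In particular, $\alpha=N^{-1/2}$ gives the dimension-free rate $N^{-1/4+o(1)}$.

The lower bounds use many weakly damped oscillations that come into phase at iteration $N$. Slow rotations are familiar hard instances (Davis and Yin, 2016; Golowich *et al.*, 2020); the effect here comes from their synchronization. For fixed $n$, the upper bound rests on a recurrence lemma, a quantitative relative of the almost periodicity theorem of Dafermos and Slemrod (1973). We control the noise by comparison with restarted noiseless trajectories, a device also used by Cortild *et al.* (2026).

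Section 2 presents the algorithm and its basic inequalities. Section 3 proves the expected rates, lower bounds and high probability bounds. Section 4 concludes.

**Notation.** We write $\|x\|_G^2=x^TGx$ for $G\succeq0$, and $\Pi_{\mathcal X}$ for the Euclidean projection onto $\mathcal X$. Until Subsection 3.3, $\|Z\|_*=(\mathbb E Z^2)^{1/2}$ for a random variable $Z$.

## 2. Stochastic Linearized Generalized ADMM

**Algorithm 1 (SLG-ADMM with constant parameters).** Choose $\alpha\in(0,2)$, $\beta>0$, $G_1=\tau I-\beta A^TA\succ0$, $G_2\succeq0$ and $w^0=(x^0,y^0,\lambda^0)\in\mathcal X\times\mathcal Y\times\mathbb R^n$. With independent samples $\xi^k$, compute for $k=0,\dots,N-1$

$$\begin{aligned}
x^{k+1}&=\arg\min_{x\in\mathcal X}\Big\{\langle G(x^k,\xi^k)-A^T\lambda^k,x\rangle+\tfrac\beta2\|Ax+By^k-b\|^2+\tfrac12\|x-x^k\|_{G_1}^2\Big\},\\
y^{k+1}&=\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)-\langle\lambda^k,By\rangle+\tfrac\beta2\|\alpha\rho^k+B(y-y^k)\|^2+\tfrac12\|y-y^k\|_{G_2}^2\Big\},\\
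\lambda^{k+1}&=\lambda^k-\beta\big(\alpha\rho^k+B(y^{k+1}-y^k)\big),
\end{aligned}$$

where $\rho^k=Ax^{k+1}+By^k-b$.

The following conditions, with a constant $R\ge1$, define our problem class and are in force throughout.

**Assumption.**

(i) The Lagrangian $\theta_1(x)+\theta_2(y)-\langle\lambda,Ax+By-b\rangle$ has a saddle point $w^*=(x^*,y^*,\lambda^*)$. The norms of $\lambda^*$, $w^0-w^*$, $A$ and $B$ are at most $R$, and $B$ has full column rank.

(ii) The function $\theta_1$ is convex with $L$-Lipschitz gradient on $\mathbb R^{n_1}$, where $0<L\le R$, and $\|\nabla\theta_1\|\le R$ on $\mathcal X$. The function $\theta_2$ is convex and finite on $\mathcal Y$, where it satisfies $|\theta_2(y)-\theta_2(y')|\le R\|B(y-y')\|$.

(iii) For $x\in\mathcal X$, the error $G(x,\xi)-\nabla\theta_1(x)$ has mean zero and second moment at most $\sigma^2$, where $0<\sigma\le R$.

Neither the sets nor the iterates are assumed bounded.

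Except in the lower bounds, we take $\tau=\sqrt N+M$ with $M\ge L+\beta\|A\|^2$, so that $G_1\succeq(\sqrt N+L)I$. We work in one of two settings:

- **(S1)** $\alpha\in(0,2)$ is fixed and $G_2\succeq0$.
- **(S2)** $N^{-1/2}\le\alpha\le1$ and $G_2=0$.

Constants $C,C_0,C_1$ depend only on $R,\beta,M$, and in (S1) also on $\alpha$ and $\|G_2\|$. They never depend on the dimensions, and $C$ may change between occurrences. We assume that $N$ exceeds such a constant.

We first write the algorithm as a fixed-point iteration. A *state* is a point $\zeta=(x,p,z)\in\mathcal X\times\mathcal Y\times\mathbb R^n$. For a state $\zeta$ and a gradient error $\delta$, define

$$\begin{aligned}
y&=\arg\min_{v\in\mathcal Y}\Big\{\theta_2(v)+\tfrac1{2\beta}\|z-\beta Bv\|^2+\tfrac12\|v-p\|_{G_2}^2\Big\},\\
\lambda&=z-\beta By,\qquad r=Ax+By-b,\\
x^+&=\Pi_{\mathcal X}\big(x-\tau^{-1}(\nabla\theta_1(x)+\delta-A^T\lambda+\beta A^Tr)\big),\\
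\rho&=Ax^++By-b,\qquad T_\delta\zeta=(x^+,\,y,\,z-\alpha\beta\rho).
\end{aligned}$$

Write $T=T_0$ and $\mathcal E(\zeta)=\mathcal E(x,y)$. Unless stated otherwise, these quantities are computed with $\delta=0$. Primes mark the quantities belonging to a second state $\zeta'$, and $\Delta x=x-x'$, and so on.

For $k\ge1$, put $\zeta^k=(x^k,y^{k-1},\lambda^k+\beta By^k)$. Completing the square in the $y$-subproblem shows that the pair $(y,\lambda)$ of $\zeta^k$ is $(y^k,\lambda^k)$. Hence $\zeta^{k+1}=T_{\delta^k}\zeta^k$, where $\delta^k=G(x^k,\xi^k)-\nabla\theta_1(x^k)$. The state $\zeta^*=(x^*,y^*,\lambda^*+\beta By^*)$ is fixed by $T$.

We use the seminorm and the *speed*

$$|\zeta|^2=\|x\|_{G_1}^2+\|p\|_{G_2}^2+\frac{\|z\|^2}{\alpha\beta},\qquad s(\zeta)=|\zeta-T\zeta|.$$

Inner products of states refer to this seminorm. Finally, let

$$\tilde\zeta=\big(x^+,y,z-\tfrac{\alpha\beta}2\rho\big),\qquad
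\Psi(\zeta)=\theta_1(x^+)+\theta_2(y)+\tfrac{(2-\alpha)\beta}4\|\rho\|^2,$$

$$S(\zeta,\zeta')=\Psi(\zeta)-\Psi(\zeta')+\langle\lambda,\rho'\rangle-\langle\lambda',\rho\rangle.$$

The function $S$ is antisymmetric, and $|\tilde\zeta-\zeta|\le s(\zeta)$. The saddle point property gives $\Gamma(\zeta):=S(\zeta,\zeta^*)\ge0$.

**Lemma 1.** *If $\zeta$ is updated with error $\delta$ and $\zeta'$ without error, then*

$$\begin{aligned}
&|T_\delta\zeta-T\zeta'|^2+\tfrac12\|\Delta x-\Delta x^+\|_{G_1}^2+\|\Delta p-\Delta y\|_{G_2}^2+(2-\alpha)\beta\|\Delta\rho\|^2\\
&\qquad\le|\zeta-\zeta'|^2-2\langle\Delta x,\delta\rangle+2\|\delta\|^2/\sqrt N.
\end{aligned}\tag{2}$$

*Moreover, for all states $\zeta,\zeta'$,*

$$S(\zeta,\zeta')\le\tfrac12\big(|\zeta-\tilde\zeta'|^2-|T\zeta-\tilde\zeta'|^2\big).\tag{3}$$

*Proof.* For $u\in\mathcal X$ and $v\in\mathcal Y$, optimality of the two subproblems gives

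$$\begin{aligned}
\langle u-x^+,\nabla\theta_1(x)+\delta-A^T(\lambda-\beta\rho)+G_1(x^+-x)\rangle&\ge0,\\
\theta_2(v)-\theta_2(y)+\langle v-y,-B^T\lambda+G_2(y-p)\rangle&\ge0.
\end{aligned}\tag{4}$$

Test the conditions for each state at the other state's solution and add. The second condition gives

$$\langle\Delta y,G_2(\Delta y-\Delta p)\rangle\le\langle\Delta\lambda,B\Delta y\rangle.\tag{5}$$

Put $g=\nabla\theta_1(x)-\nabla\theta_1(x')$. Adding the first condition, and using $A\Delta x^+=\Delta\rho-B\Delta y$, gives

$$\langle\Delta x^+,G_1(\Delta x^+-\Delta x)\rangle+\langle\Delta y,G_2(\Delta y-\Delta p)\rangle
\le\langle\Delta z,\Delta\rho\rangle-\beta\|\Delta\rho\|^2-\langle\Delta x^+,g+\delta\rangle.$$

Expand the left side into squares, and use

$$2\langle\Delta z,\Delta\rho\rangle=\frac{\|\Delta z\|^2-\|\Delta z-\alpha\beta\Delta\rho\|^2}{\alpha\beta}+\alpha\beta\|\Delta\rho\|^2.$$

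The standard cocoercivity bound $\langle\Delta x,g\rangle\ge\|g\|^2/L$ and Young's inequality give

$$-2\langle\Delta x^+,g+\delta\rangle\le\tfrac{L+\sqrt N}2\|\Delta x-\Delta x^+\|^2-2\langle\Delta x,\delta\rangle+2\|\delta\|^2/\sqrt N.$$

This proves (2).

For (3), take $\delta=0$ and $(u,v)=(x'^+,y')$ in (4). Convexity and smoothness give $\theta_1(x^+)-\theta_1(u)\le\langle\nabla\theta_1(x),x^+-u\rangle+\frac L2\|x^+-x\|^2$. Since $G_1\succeq LI$, the difference $\theta_1(x^+)+\theta_2(y)-\theta_1(x'^+)-\theta_2(y')$ is at most the contribution of the first two blocks to the right side of (3), plus

$$\begin{aligned}
\langle\lambda-\beta\rho,A\Delta x^+\rangle+\langle\lambda,B\Delta y\rangle
&=\langle z-\beta By',\rho\rangle-\langle\lambda,\rho'\rangle-\beta\langle\rho,\Delta\rho\rangle\\
&=\frac{\|z-\tilde z'\|^2-\|z-\alpha\beta\rho-\tilde z'\|^2}{2\alpha\beta}\\
&\quad+\langle\lambda',\rho\rangle-\langle\lambda,\rho'\rangle-\tfrac{(2-\alpha)\beta}2\langle\rho,\Delta\rho\rangle.
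\end{aligned}$$

Here $\tilde z'$ is the last block of $\tilde\zeta'$. Now use $2\langle\rho,\Delta\rho\rangle\ge\|\rho\|^2-\|\rho'\|^2$. □

By (2), $T$ is nonexpansive, so the speed is nonincreasing along its orbits. When $\delta=0$, the last three terms on the left of (2) dominate $C^{-1}|(\zeta-T\zeta)-(\zeta'-T\zeta')|^2$. Summing along two orbits and selecting the smallest term gives

$$s(T^m\zeta)\le s(\zeta')+C|\zeta-\zeta'|/\sqrt{m+1}.\tag{6}$$

Taking $\zeta'=\zeta^*$ in (3) gives

$$\Gamma(\zeta)\le s(\zeta)\,|\zeta-\zeta^*|,\qquad\sum_{k\ge0}\Gamma(T^k\zeta)\le\tfrac12|\zeta-\zeta^*|^2.\tag{7}$$

**Lemma 2.** *In (S1) and (S2), all states satisfy $\|r\|\le Cs(\zeta)/\sqrt\alpha$ and*

$$\|\Delta r\|+|\mathcal E(\zeta)-\mathcal E(\zeta')|\le C\sqrt\alpha\,|\zeta-\zeta'|,\tag{8}$$

$$\mathcal E(\zeta)\le\Gamma(\zeta')+CN^{-1/4}|\zeta-\zeta'|+C\big(s(\zeta)+s(\zeta')\big)/\sqrt\alpha.\tag{9}$$

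*Proof.* Substituting $\Delta\lambda=\Delta z-\beta B\Delta y$ in (5) and applying Young's inequality gives

$$\beta\|B\Delta y\|^2\le\|\Delta z\|^2/\beta+\tfrac12\|\Delta p\|_{G_2}^2.$$

Also $\|\Delta x\|\le N^{-1/4}|\zeta-\zeta'|$. In both settings, therefore, $\|\Delta x\|+\|B\Delta y\|\le C\sqrt\alpha\,|\zeta-\zeta'|$. Assumption (ii) now gives (8).

By the definition of the speed, $\|x^+-x\|$, $\|\rho\|$ and hence $\|r\|$ are at most $Cs(\zeta)/\sqrt\alpha$. We have

$$\theta_1(x'^+)+\theta_2(y')-\theta^*\le\Gamma(\zeta')+R\|\rho'\|,\qquad\theta_1(x)+\theta_2(y)-\theta^*\ge-R\|r\|.$$

Since $B\Delta y=\Delta r-A\Delta x$, Assumption (ii) gives (9). □

## 3. Theoretical Analysis of the Last Iterate

### 3.1 Expected convergence rates

We first show that $\zeta^N$ is close to a state of small speed.

**Lemma 3.** *For $1\le k\le k+m\le N$,*

$$\big\||\zeta^{k+m}-T^m\zeta^k|\big\|_*\le4\sigma\sqrt m\,N^{-1/4},\qquad\big\||\zeta^k-\zeta^*|\big\|_*\le CN^{1/4}.$$

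*Proof.* Apply (2) to $\zeta^{k+j}$ and $T^j\zeta^k$, take expectations and sum over $j<m$. This gives the first bound.

The projection formula gives $\|x^1-x^0\|\le(C+\|\delta^0\|)/\tau$. Thus each block of $\zeta^1-\zeta^*$ has Euclidean norm at most $C(1+\|\delta^0\|)$. The weights in $|\cdot|^2$ are at most $C\sqrt N$, so $|\zeta^1-\zeta^*|\le CN^{1/4}(1+\|\delta^0\|)$. The second bound follows from $|\zeta^k-\zeta^*|\le|\zeta^k-T^{k-1}\zeta^1|+|\zeta^1-\zeta^*|$. □

The next lemma improves (6) by a factor $\sqrt\alpha$. It is the source of the benefit of under-relaxation.

**Lemma 4.** *In (S1) and (S2), for all states and every integer $m\ge1/\alpha$,*

$$s(T^m\zeta)\le Cq,\qquad q:=s(\zeta')+\sqrt{\alpha/m}\,|\zeta-\zeta'|.$$

*Proof.* In (S1), and also when $q=0$, this follows from (6). Assume (S2) and $q>0$. Let $\zeta_k=T^k\zeta$, with associated quantities $\lambda_k,\rho_k,s_k$.

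Sum (2) along the orbits of $\zeta$ and $\zeta'$. Since $\alpha\beta\|\rho_k'\|^2\le s(\zeta')^2$ and $|\zeta-\zeta'|\le mq$, we obtain

$$\alpha\beta\sum_{k=0}^m\|\rho_k\|^2\le Cmq^2,\qquad
|\zeta_i-\zeta_j|\le2|\zeta-\zeta'|+(m+1)s(\zeta')\le4mq\tag{10}$$

for $0\le i,j\le m+1$.

For $0\le i\le m$, consider the sum around a closed polygon,

$$P_i=\sum_{k=i}^{m-1}S(\zeta_{k+1},\zeta_k)+S(\zeta_i,\zeta_m).$$

The quantity $S(\zeta,\zeta')-\langle\Delta\lambda,\rho+\rho'\rangle$ is the difference of the values of $\Psi-\langle\lambda,\rho\rangle$ at the two states. These differences cancel around the polygon, so

$$P_i=\sum_{k=i}^{m-1}\langle\lambda_{k+1}-\lambda_k,\ \rho_k+\rho_{k+1}-\rho_i-\rho_m\rangle.$$

Since $G_2=0$, (5) implies $\|\Delta\lambda\|\le\|\Delta z\|$. Hence $\|\lambda_{k+1}-\lambda_k\|\le\alpha\beta\|\rho_k\|$. Both $\|\rho_i\|$ and $\|\rho_m\|$ are at most $s_i/\sqrt{\alpha\beta}$. By (10) and the Cauchy–Schwarz inequality,

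$$|P_i|\le Cmq(q+s_i).$$

On the other hand, $\tilde\zeta_k$ and $\zeta_{k+1}$ agree in their first two blocks. Thus (3) gives

$$S(\zeta_{k+1},\zeta_k)\le\tfrac{\alpha\beta}8\|\rho_k\|^2+\tfrac{\alpha\beta}2\|\rho_{k+1}\|^2-\tfrac12s_{k+1}^2.$$

It also gives $S(\zeta_i,\zeta_m)\le s_i|\zeta_i-\tilde\zeta_m|\le8mqs_i$. Combining these bounds with $s_i\le4mq$ yields

$$U_i:=\sum_{k=i}^ms_k^2\le Cmq(q+s_i).$$

If $s_m\le q$, we are done. Otherwise every $s_i>q$, and $U_i\le Hs_i$ with $H=2Cmq$. For $i<m$,

$$\frac1{U_{i+1}}-\frac1{U_i}\ge\frac{s_i^2}{U_i^2}\ge\frac1{H^2}.$$

Therefore $\frac m2s_m^2\le U_{\lceil m/2\rceil}\le2H^2/m$, and $s_m\le2H/m$. □

**Proposition 5.** *In (S1) and (S2), there is a random state $\hat\zeta$ such that, with $\vartheta_N=\exp(C\sqrt{\ln N})$,*

$$\|s(\hat\zeta)\|_*\le\sqrt\alpha\,\vartheta_NN^{-1/4},\qquad
\sqrt\alpha\,\big\||\zeta^N-\hat\zeta|\big\|_*\le CN^{-1/4},\qquad
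\big\||\hat\zeta-\zeta^*|\big\|_*\le CN^{1/4}.$$

*Proof.* Let $\Lambda=\lceil\exp\sqrt{\ln N}\rceil$. Choose times $1=k_0<\dots<k_J=N$ whose gaps $\ell_j=k_j-k_{j-1}$ equal $\Lambda^{J-j}\lceil1/\alpha\rceil$ for $j\ge2$, with $J$ maximal subject to $\ell_2\le N/8$. Then $\ell_1\ge N/2$ and $J\le2+\sqrt{\ln N}$. With $\ell_0=N$, we have $\ell_{j-1}\le8\Lambda\ell_j$ for all $j\ge1$.

Put $\hat\zeta_0=\zeta^*$ and $\hat\zeta_j=T^{\ell_j}\zeta^{k_{j-1}}$. By Lemma 3,

$$\big\||\zeta^{k_j}-\hat\zeta_j|\big\|_*\le C\sqrt{\ell_j}\,N^{-1/4}\qquad(0\le j\le J).$$

Applying Lemma 4 to $\zeta^{k_{j-1}}$ and $\hat\zeta_{j-1}$ gives

$$\|s(\hat\zeta_j)\|_*\le C\big(\|s(\hat\zeta_{j-1})\|_*+\sqrt{\alpha\Lambda}\,N^{-1/4}\big).$$

Iterate from $s(\hat\zeta_0)=0$ and take $\hat\zeta=\hat\zeta_J$. This proves the first two bounds. The third follows from nonexpansiveness and Lemma 3. □

**Theorem 6.** *Let $\tau=\sqrt N+M$. In (S1) and (S2),*

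$$\mathbb E\|Ax^N+By^N-b\|\le C\vartheta_NN^{-1/4}.$$

*In (S2), moreover,*

$$\mathbb E[\mathcal E(x^N,y^N)]\le C\vartheta_N\sqrt\alpha.$$

*Proof.* Let $Z_0=\sqrt\alpha\,|\zeta^N-\hat\zeta|+s(\hat\zeta)/\sqrt\alpha$, so that $\|Z_0\|_*\le C\vartheta_NN^{-1/4}$. By Lemma 2, the constraint violation is at most $CZ_0$. By (7), (8), and (9) with both states equal to $\hat\zeta$,

$$\mathcal E(\zeta^N)\le CZ_0+s(\hat\zeta)\,|\hat\zeta-\zeta^*|.\tag{11}$$

Apply Proposition 5, the Cauchy–Schwarz inequality and $N^{-1/4}\le\sqrt\alpha$. □

For fixed $\alpha$, the bound (11) does not tend to zero. We use instead that $S$ has rank $\mathcal O(n)$. This forces a noiseless orbit to pass near its endpoint many times, whatever the value of $n_1$.

**Lemma 7.** *Assume (S1). Let $0<\varepsilon\le1$, let $m\ge C_0n^4\varepsilon^{-4}$ be an integer, and let $D=|\zeta-\zeta^*|$. There is an integer $k\in[m/2,m]$ such that*

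$$|T^m\zeta-T^k\zeta|\le4\varepsilon D,\qquad\Gamma(T^k\zeta)\le Cn^2(5/\varepsilon)^{2n+3}D^2/m.$$

*Proof.* If $D=0$, take $k=m$. Otherwise divide distances by $D$ and $S$ by $D^2$, so that we may suppose $D=1$. Write $\zeta_k=T^k\zeta$ and set

$$\nu=2n+1,\qquad\eta=\frac{\varepsilon^2}{(\nu+1)^2},\qquad W=\lceil16/\eta\rceil,\qquad\ell=\Big\lfloor\frac m{2W}\Big\rfloor.$$

For large $C_0$, we have $\ell\ge m/(4W)\ge1$, and (6) gives $\bar s:=\sup_{k\ge m/2}s(\zeta_k)\le\eta/24$.

*Step 1: a window in which (3) is nearly an equality.* Consider the $W$ windows $I=\{i,\dots,i+\ell-1\}$ with $i=m-W\ell,\dots,m-\ell$. For $l\in I$ and $i\le j\le i+\ell$, put

$$F(j,l)=\tfrac12\big(|\zeta_i-\tilde\zeta_l|^2-|\zeta_j-\tilde\zeta_l|^2\big)-\sum_{k=i}^{j-1}S(\zeta_k,\zeta_l).$$

By (3), $F(j,l)$ is nonnegative and nondecreasing in $j$.

The squared chord $c_k(t)=|\zeta_{k+t}-\zeta_k|^2$ is at most $4$ and is nonincreasing in $k$. When $F(i+\ell,l)$ is summed over $l\in I$, the terms containing $S$ cancel by antisymmetry. Replacing $\tilde\zeta_l$ by $\zeta_l$ changes each summand by at most $2\bar s$. Hence

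$$\sum_{l\in I}F(i+\ell,l)
\le\frac12\sum_{t=1}^{\ell-1}\big(c_i(t)-c_{i+\ell-t}(t)\big)+2\ell\bar s
\le\frac12\sum_{t=1}^{\ell-1}\big(c_i(t)-c_{i+\ell}(t)\big)+2\ell\bar s.$$

The last sum telescopes over the windows. In some window, therefore, the mean of $F(i+\ell,l)$ is at most $\eta_0=2/W+2\bar s$. That window contains a set $I'$ of at least $\ell/2$ indices such that $0\le F(j,l)\le2\eta_0$ for all $j,l\in I'$.

*Step 2: the states indexed by $I'$ are nearly $\nu$-dimensional.* Fix $o\in I'$ and put $v_l=\zeta_l-\zeta_o$. Then

$$F(j,l)-F(j,o)-F(o,l)+F(o,o)=\langle v_j,\tilde\zeta_l-\tilde\zeta_o\rangle-P_{jl},$$

where $P$ collects the terms containing $S$. As a function of $k$, the difference $S(\zeta_k,\zeta_l)-S(\zeta_k,\zeta_o)$ is a linear combination of $1$ and the $2n$ coordinates of $(\lambda_k,\rho_k)$. Thus $\operatorname{rank}P\le\nu$. Moreover,

$$|\langle v_j,v_l\rangle-P_{jl}|\le4\eta_0+4\bar s\le\eta\qquad(j,l\in I').$$

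Work modulo the null space of the seminorm. We claim that all $v_l$ lie within $\varepsilon$ of a subspace of dimension at most $\nu$. This follows from the classical maximal volume argument.

If their span has dimension greater than $\nu$, choose $\nu+1$ of them with maximal Gram determinant. The corresponding submatrix of $P$ is singular, so their Gram matrix has an eigenvalue at most $(\nu+1)\eta$. A unit eigenvector has a coordinate of size at least $(\nu+1)^{-1/2}$. One chosen vector therefore lies within $(\nu+1)\sqrt\eta=\varepsilon$ of the span of the others. By maximality of the determinant, so does every $v_l$.

*Step 3: returns to the endpoint.* A ball of radius $2$ in this subspace can be covered by at most $(5/\varepsilon)^\nu$ balls of radius $\varepsilon$. Hence there is a set $I''\subseteq I'$ of at least $\frac\ell2(\varepsilon/5)^\nu$ indices whose states are pairwise within $4\varepsilon$.

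Shift these indices forward by $m-\max I''$. By nonexpansiveness, every shifted state is within $4\varepsilon$ of $\zeta_m$. By (7), one of them satisfies $\Gamma\le(5/\varepsilon)^\nu/\ell\le4W(5/\varepsilon)^\nu/m$, as required. □

**Theorem 8.** *Let $\tau=\sqrt N+M$ and assume (S1). For every problem with $n\ge1$ constraints,*

$$\mathbb E[\mathcal E(x^N,y^N)]\le CN^{-1/(4n+12)},$$

*where $C$ does not depend on $n$, $n_1$ or $n_2$.*

*Proof.* Apply (8) to $\zeta^N,\hat\zeta$ and (9) to $\hat\zeta,\zeta'$. With $Z_0$ as above, every state $\zeta'$ satisfies

$$\mathcal E(\zeta^N)\le CZ_0+\Gamma(\zeta')+CN^{-1/4}|\zeta^N-\zeta'|+Cs(\zeta').\tag{12}$$

Let $\varepsilon=C_1N^{-1/(4n+12)}$, with $C_1\ge10$ large. Since $\varepsilon\ge N^{-1/16}$, we have $\|Z_0\|_*\le C\varepsilon$. If $\varepsilon>1/2$, take $\zeta'=\zeta^*$ and use Lemma 3.

Otherwise let $m=\lceil\varepsilon^2N\rceil\le N-1$. Lemma 7 applies because $\varepsilon^6N\ge C_1^{4n+12}\ge C_0n^4$. Use it with $\zeta=\zeta^{N-m}$, and take $\zeta'=T^k\zeta$. Put

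$$Z_1=N^{-1/4}|\zeta-\zeta^*|,\qquad Z_2=\varepsilon^{-1}N^{-1/4}|\zeta^N-T^m\zeta|.$$

Lemma 3 gives $\|Z_1\|_*,\|Z_2\|_*\le C$. By (6), $s(\zeta')\le CN^{-1/4}Z_1/\varepsilon\le C\varepsilon Z_1$. Since $\sqrt N=(C_1/\varepsilon)^{2n+6}$,

$$\Gamma(\zeta')\le Cn^2\,5^{2n+3}C_1^{-2n-6}\,\varepsilon Z_1^2\le C\varepsilon Z_1^2.$$

Thus (12) becomes

$$\mathcal E(\zeta^N)\le CZ_0+C\varepsilon(Z_1+Z_2+Z_1^2),\tag{13}$$

and taking expectations completes the proof. □

### 3.2 Lower bounds

In Lemma 9 and Theorem 10, the parameters $\alpha\in(0,2)$, $\tau>0$, $\beta\ge\tau/N$ and $G_2\succeq0$ are arbitrary and may depend on $N$. The letter $c$ denotes a positive absolute constant.

**Lemma 9.** *Let $K_1,\dots,K_n$ be positive integers with maximum $K$. Suppose that $h\in(0,1/8]$ and $t_0\in(0,1]$ satisfy*

$$160K^2\le\alpha Nh,\qquad\frac1n\sum_{j=1}^n\cos(\pi K_jt)\le1-4h\quad\text{for }t_0\le t\le\tfrac43.\tag{14}$$

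*Then there is a problem with $R=1$, $n$ constraints and $n_1\le n+1$ whose objective error is always nonnegative and satisfies*

$$\theta_1(x^N)+\theta_2(y^N)-\theta^*\ge\frac{h^2}{36\,t_0\sqrt N}$$

*with probability at least $1/e$. If $\tau\ge\sqrt N$, the oracle is exact.*

*Proof.* Set

$$\omega_j=\frac{\pi K_j}{N-1/2},\qquad\gamma_j=4\sin^2\frac{\omega_j}2,\qquad
a=\frac{\max\{1,\sqrt N/\tau\}}3,\qquad\kappa=\frac{\min\{\tau,\sqrt N\}}{2t_0N}.$$

The first condition in (14) gives $N\ge640K^2$ and $\gamma_j/\alpha\le h/(4N)$. The second, with $1-\cos u\le u^2/2$, gives $t_0^2\ge8h/(\pi K)^2\ge64/N$. Hence $\kappa\le1/16$ and $\kappa a=1/(6t_0\sqrt N)\le1/48$.

*Step 1: the problem.* Let $\Omega=\operatorname{diag}(\gamma_j)$ and $u=(1,\dots,1)/\sqrt n$. Take

$$\mathcal X=\mathbb R^n,\quad\mathcal Y=\{0\},\quad A=\Big(\frac{\tau}{\alpha\beta}\Omega\Big)^{1/2},\quad B=I,\quad b=0,\quad\theta_2=0,\quad\lambda^0=0,$$

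$$\theta_1(x)=\varphi\big(\langle u,x\rangle-a(1-3h)\big),\qquad\varphi(t)=\kappa\int_0^{\max\{t,0\}}\min\{t',ah\}\,dt'.$$

Then $\|A\|\le1$, $G_1\succ0$, $L\le1/16$ and $\|\nabla\theta_1\|\le\kappa ah$. The origin is a saddle point, and $\theta^*=0$.

With $v^k=-A^T\lambda^k/\tau$, Algorithm 1 becomes

$$x^{k+1}=x^k-v^k+f^k,\qquad v^{k+1}=v^k+\Omega x^{k+1},\tag{15}$$

where $f^k=-\Omega x^k/\alpha-(\nabla\theta_1(x^k)+\delta^k)/\tau$. In the linear system (15), a unit input in coordinate $j$ at time $i$ changes $x_j^{i+1+t}$ by $\cos((t+\frac12)\omega_j)/\cos(\omega_j/2)$. This has absolute value at most $2$.

*Step 2: a reference path.* Define

$$X_j^k=\frac a{\sqrt n}\cos\big(\omega_j(N-k)\big),\qquad V^k=X^k-X^{k+1}.$$

This pair solves (15) with zero input, and $V^0=0$. If $\tau\ge\sqrt N$, use an exact oracle, start at $x^0=X^0$, and put $\bar x^k=X^k$.

If $\tau<\sqrt N$, start at $x^0=0$ and put

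$$\bar x^k=\frac kNX^k,\qquad\bar v^k=\frac kNV^k+\frac{X^k-X^0}N.$$

Substitution shows that this pair solves (15) with input $-\bar\delta^k/\tau$, where

$$\bar\delta^k=-\frac\tau N\big(X^{k+1}+X^k-X^0\big),\qquad\|\bar\delta^k\|\le N^{-1/2}.$$

To produce these errors with a time-independent oracle, append a coordinate $x_0\in[0,1]$. Give it a zero column in $A$, the cost $(\tau/N)x_0$ and the initial value $1$. Then $x_0^k=1-k/N$.

At a point with $x_0=1-k/N$, where $0\le k<N$, let the oracle error in the other coordinates be $\bar\delta^k$ with probability $N/(N+1)$, and $-N\bar\delta^k$ otherwise. Let the error be zero in the coordinate $x_0$ and at all other points. This oracle is unbiased with variance at most $1$. With probability $(N/(N+1))^N\ge1/e$, it returns $\delta^k=\bar\delta^k$ for all $k<N$.

In both cases the Assumption holds with $R=1$. In the second case we work on the event just described and omit $x_0$ from the notation.

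*Step 3: the iterates follow the reference path.* We prove by induction that

$$\|x^k-\bar x^k\|\le ah\quad(k\le N-t_0N),\qquad\|x^k-\bar x^k\|\le2ah\quad(k\le N).\tag{16}$$

The response bound in Step 1 gives

$$\|x^k-\bar x^k\|\le2\sum_{i<k}\Big(\frac h{4N}\|x^i\|+\frac{\|\nabla\theta_1(x^i)\|}\tau\Big).$$

By induction $\|x^i\|\le2a$, so the first terms contribute at most $ah$. For $i\le N-t_0N$, condition (14) gives $\langle u,x^i\rangle\le a(1-4h)+ah$, so $\nabla\theta_1(x^i)=0$. There are fewer than $t_0N$ other indices $i<N$, and their gradients contribute at most $2t_0N\kappa ah/\tau\le ah$. This proves (16).

Finally, $\bar x^N=au$, so $\langle u,x^N\rangle\ge a(1-2h)$. Therefore

$$\theta_1(x^N)\ge\varphi(ah)=\tfrac12\kappa a^2h^2\ge\frac{h^2}{36\,t_0\sqrt N}.\qquad\square$$

**Theorem 10.** *Let $\alpha\in(0,2)$, $\tau>0$ and $\beta\ge\tau/N$.*

*(i) If $n\ge2$ and $\alpha N\ge(640n)^2$, there is a problem with $R=1$ and $n$ constraints for which*

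$$\theta_1(x^N)+\theta_2(y^N)-\theta^*\ge c\sqrt\alpha\,n^{-5/2}(\alpha N)^{-2/n}.$$

*(ii) If $\alpha N\ge1280^2$, there is a problem with $R=1$ and at most $\sqrt N$ constraints for which*

$$\theta_1(x^N)+\theta_2(y^N)-\theta^*\ge c\sqrt\alpha,\qquad\|Ax^N+By^N-b\|\ge c\beta^{-1/2}N^{-1/4}.$$

*The bounds hold with probability at least $1/e$, and in expectation. If $\tau\ge\sqrt N$, they hold with an exact oracle.*

*Proof.* (i) Take

$$Q=\lceil(\alpha N)^{1/(2n)}\rceil,\quad h=\frac1{nQ^2},\quad K=\Big\lfloor\sqrt{\frac{\alpha Nh}{160}}\Big\rfloor,\quad K_j=\min\{Q^{j-1},K\},\quad t_0=\frac1{QK}.$$

We have $2\le Q\le2(\alpha N)^{1/(2n)}$, so the hypothesis gives $K\ge1$. Also $K\le Q^{n-1}$, so $K_n=K$.

For $t\in[t_0,1]$, the first $j$ with $K_jt\ge1/Q$ satisfies $K_jt\le1$. Hence $\cos(\pi K_jt)\le\cos(\pi/Q)\le1-4/Q^2$. For $t\in[1,4/3]$, the bound $1-4/Q^2$ holds with $j=1$. This verifies (14). The claim follows from Lemma 9 and $QK\ge\frac12\sqrt{\alpha N/(160n)}$.

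(ii) Take $h=1/8$, $n=K=\lfloor\sqrt{\alpha N/1280}\rfloor$, $K_j=j$ and $t_0=2/K$. On $[t_0,4/3]$,

$$\Big|\sum_{j=1}^K\cos(\pi jt)\Big|\le\frac1{\sin(\pi t/2)}\le\frac K2.$$

Thus (14) holds, and Lemma 9 gives the objective bound.

By (16), the coordinates $j\ge K/2$ of $x^N$ form a vector of norm at least $a(2^{-1/2}-\frac14)$. For these coordinates $\gamma_j\ge K^2/N^2$, so $A_{jj}^2\ge c\tau/(\beta N)$. The constraint bound follows from $a\sqrt{\tau/N}\ge N^{-1/4}/3$. □

**Corollary 11.** *Fix $R\ge1$, $\beta>0$ and $M\ge R+\beta R^2$. Let $\tau=\sqrt N+M$ and $G_2=0$. Denote by $\mathcal W_N(n)$ the supremum of $\mathbb E[\mathcal E(x^N,y^N)]$ over problems with $n$ constraints satisfying the Assumption.*

*(i) For fixed $\alpha\in(0,2)$, fixed $n\ge2$ and all large $N$,*

$$c\sqrt\alpha\,n^{-5/2}N^{-2/n}\le\mathcal W_N(n)\le CN^{-1/(4n+12)}.$$

*(ii) For all large $N$ and all $\alpha\in[N^{-1/2},1]$,*

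$$c\sqrt\alpha\le\sup_n\mathcal W_N(n)\le\sqrt\alpha\,\exp\big(C\sqrt{\ln N}\big).$$

*Proof.* Combine Theorems 6, 8 and 10. □

**Remark 12.** (i) Few constraints are needed to defeat every polynomial rate. For fixed $\alpha$ and $n=\lceil\ln N\rceil$, Theorem 10(i) gives an error of order at least $(\ln N)^{-5/2}$.

(ii) For fixed $\beta$, the bound of Hu *et al.* (2024, Corollary 6) for the averaged iterate is $\mathcal O(N^{-1/2}+(\alpha N)^{-1})$. The choice $\alpha=N^{-1/2}$ therefore preserves its order, while giving the last iterate the rate $N^{-1/4+o(1)}$ in (S2). With $\beta$ fixed, no choice of $\alpha$ and $\tau$ in the range of Theorem 10(ii) improves the dimension-free exponent $1/4$.

### 3.3 High probability bounds

We now strengthen Assumption (iii) to the light-tail condition

$$\mathbb E\exp\big(\|G(x,\xi)-\nabla\theta_1(x)\|^2/\sigma^2\big)\le e\qquad(x\in\mathcal X).\tag{17}$$

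**Theorem 13.** *Let $\tau=\sqrt N+M$ and assume (17). Put $\varepsilon_N=N^{-1/(4n+12)}$ in (S1), and $\varepsilon_N=\vartheta_N\sqrt\alpha$ in (S2). For every $\Theta\ge0$,*

$$\Pr\{\mathcal E(x^N,y^N)\le C(1+\Theta)\varepsilon_N\}\ge1-e^{-\Theta}.$$

*Proof.* Redefine $\|Z\|_*=\inf\{t>0:\mathbb E\exp(Z^2/t^2)\le e\}$. This is a monotone norm, and $\big\|\|\delta^0\|\big\|_*\le\sigma$. We prove Lemma 3 for this norm with a weighted exponential argument of the kind used by Liu *et al.* (2023).

Let $Y_j=\sqrt N\,|\zeta^{k+j}-T^j\zeta^k|^2/\sigma^2$ and $\mu_j=\|\delta^{k+j}\|/\sigma$. By (2),

$$Y_{j+1}\le Y_j+2\sqrt{Y_j}\,\chi_j+2\mu_j^2,$$

where $|\chi_j|\le\mu_j$ and $\mathbb E_j\chi_j=0$. Here $\mathbb E_j$ denotes expectation given the samples before time $k+j$.

We have $\mathbb E_je^{t\chi_j}\le e^{t^2}$ for all real $t$. For $|t|\le1$, use $e^u\le u+e^{u^2}$ and Jensen's inequality. For $|t|>1$, use $t\chi_j\le(t^2+\chi_j^2)/2$. The Cauchy–Schwarz inequality then gives, for $0<t\le1/4$,

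$$\mathbb E_je^{tY_{j+1}}\le\exp\big((t+8t^2)Y_j+2t\big).$$

For $m\ge1$, the weights $t_j=1/(8(m+j))$ satisfy $t_{j+1}+8t_{j+1}^2\le t_j$. Iterating from $Y_0=0$ yields $\mathbb E\exp(Y_m/(16m))\le e^{1/4}$. This is the first bound of Lemma 3, and the second follows as before.

Proposition 5 used only Lemma 3, pathwise inequalities and the triangle inequality, so it holds for the new norm, after enlarging the constant in $\vartheta_N$ if necessary. Every term in (11), in (13), and in (12) in the case $\varepsilon>1/2$, is $\varepsilon_N$ times a product of at most two variables of norm at most $C$. Let $Z$ be one plus the sum of these variables. Then $\mathcal E(\zeta^N)\le C\varepsilon_NZ^2$ and $\|Z\|_*\le C$. Markov's inequality gives $\Pr\{Z^2>(1+\Theta)\|Z\|_*^2\}\le e^{-\Theta}$. □

For $\tau=\sqrt N+M$, the instances of Theorem 10 are noiseless, so its lower bounds also apply under (17). The instances for $\tau<\sqrt N$ use rare large errors and are claimed only under the variance assumption.

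## 4. Conclusion

On the problem class considered here, SLG-ADMM with its standard constant parameters needs $\varepsilon^{-\Theta(n)}$ iterations in the worst case to make its last iterate $\varepsilon$-accurate. Its average needs only $\mathcal O(\varepsilon^{-2})$. When $G_2=0$ and $N^{-1/2}\le\alpha\le1$, the acceleration factor determines the dimension-free last-iterate error, which is $\sqrt\alpha\,N^{o(1)}$.

The hard instances depend on the horizon, and we make no claim about parameters that vary during a run. We have determined the order $1/n$ of the exponent but not its leading constant, which our bounds place between $1/4$ and $2$.
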